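\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\bE{{\mathbb E}}
\def\Var{{\rm Var}}
\def\aut{{\rm aut}}
\def\ft{{\rm ft}}
\def\cost{{\rm cost}}
\def\CA{{\cal A}}
\def\CC{{\cal C}}
\def\CD{{\cal D}}
\def\CE{{\cal E}}
\def\CF{{\cal F}}
\def\s{\sigma}
\def\vep{\varepsilon}
\def\vp{\varphi}
\def\st#1{\vskip 0.2cm\noindent{\bf #1.}\ }
\def\pf{\vskip 0.2cm\noindent{\it Proof.}\ }

\begin{document}

\title{On the Erd\H os-R\'enyi law for the maximal number of rooted subgraphs of large random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a fixed graph with one non-isolated root and with maximal rooted density $m$. Let $M_n$ be the largest number of copies of $H$ rooted at one vertex of the random graph $G(n,p)$. For $p\to0$ such that $np^m\ge(\ln n)^c$ with some $c>0$, we find the excess of $M_n$ over the mean count with its exact leading constant, up to an additive error of the order of the standard deviation of a single count. The answer is either Gaussian or given by a variational formula, in which $\ln n$ is shared among Poisson deviations attached to a bounded subgraph.

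As a consequence, we determine the graphs $H$ for which $M_n$ exceeds the mean by $(1+o(1))\sqrt{2\ln n}$ standard deviations whenever $p\to0$ and all non-trivial rooted subgraphs of $H$ have mean counts much larger than $\ln n$. This solves a problem of Ara\'ujo, Griffiths, \v Sileikis and Warnke. We also prove, without an explicit formula, that $M_n$ concentrates at its median when $p\to0$ differs from every rational power of $n$ by an unbounded factor.
\end{abstract}

\section{Introduction}

Let $G=G(n,p)$ be the Erd\H os-R\'enyi random graph with vertex set $[n]$. Its largest degree is asymptotic to $np$ when $np\gg\ln n$, and exceeds $np$ by a constant factor when $np$ is proportional to $\ln n$. Khorunzhiy \cite{K} examined this transition through moments of order $\ln n$, which are close to Bell polynomials. He compared it with the Erd\H os-R\'enyi law of large numbers \cite{ER} and proposed to pass from the degree of a vertex to the number of walks that start there. Degrees and numbers of walks are finite sums of the following quantities.

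Let $H$ be a fixed graph with a non-isolated root $o$. We denote by $V$ the set of its other vertices and put $v=|V|$. An {\it extension} of $x\in[n]$ is an embedding (an injective homomorphism) of $H$ into $G$ that sends $o$ to $x$. Let $X_x$ be the number of extensions of $x$, and let
$$
M_n=\max_{x\in[n]}X_x,\qquad \mu=\bE X_x,\qquad \s_H^2=\Var X_x.
$$
For $S\subseteq V$, let $e(S)$ be the number of edges of $H$ inside $S\cup\{o\}$. We set
$$
\mu_S=n^{|S|}p^{e(S)},\qquad \Phi=\min_{e(S)>0}\mu_S,\qquad
m=\max_{S\ne\emptyset}\frac{e(S)}{|S|},\qquad \theta=np^m.
\eqno(1.1)
$$
The conditions $\Phi\to\infty$ and $\theta\to\infty$ are equivalent.

The graph $H$ is strictly balanced if the maximum in (1.1) is attained only at $V$. For such graphs Spencer \cite{Sp} proved that all $X_x$ are asymptotic to $\mu$ when $\mu\gg\ln n$. \v Sileikis and Warnke \cite{SW} showed that this condition is necessary. They also found that for general $H$ the condition $\Phi\gg\ln n$ does not imply concentration.

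Leading constants have been obtained for special families. Ara\'ujo, Griffiths, \v Sileikis and Warnke \cite{AGSW} proved that
$$
\frac{M_n-\mu}{\s_H\sqrt{2\ln n}}\to1\quad\hbox{in probability}
\eqno(1.2)
$$
for trees when $np(1-p)\gg\ln n$. They also found the asymptotics of $M_n$ for paths and for spherically symmetric trees of height two when $1\ll np\ll\ln n$. Limiting distributions are known for cliques in a range where $\Phi$ is a power of $n$ \cite{IRZZ}, and for a class of symmetric extensions with constant $p$ \cite{VZ}. Paper \cite{AGSW} asks for which rooted graphs and which $p$ such precise results hold. Its Problem 1 is to determine the connected $H$ for which the conditions $p\to0$ and $\Phi\gg\ln n$ imply (1.2).

In the present article we find the leading term of $M_n-\mu$, up to an additive error of order $\s_H$, for every $H$ and every $p\to0$ such that $\theta$ is at least a positive power of $\ln n$. We deduce a complete solution of Problem 1 of \cite{AGSW} and an Erd\H os-R\'enyi law for extension counts. For smaller $\theta$ we have no formula. There we show that $M_n$ still obeys a law of large numbers, provided that $p$ stays away from the rational powers of $n$.

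Section 2 contains the definitions and the main statements, and Section 3 their consequences. The two asymptotic formulas are proved in Section 4. Section 5 gives the probabilistic inequalities used on the way and the proof of the general law of large numbers.

\section{Primal sets, cores and main statements}

We write $L=\ln n$, and ``whp'' means with probability tending to one. The letter $\omega$ denotes an arbitrary sequence that tends to infinity.

A set $S\subseteq V$ is {\it grounded} if it contains a neighbor of $o$. Let $\Psi$ be the minimum of $\mu_S$ over grounded sets. Let $\Phi_0$ be the minimum over the other sets with $e(S)>0$, with $\Phi_0=\infty$ if there are none. Thus $\Phi=\min(\Psi,\Phi_0)$.

We often use the following {\it overlap rule}. Fix a bounded subgraph of $K_n$ containing $x$, and give each potential extension of $x$ the weight $p^j$, where $j$ is the number of its edges outside this subgraph. The extensions that meet the subgraph exactly in the image of $S\cup\{o\}$ have total weight $O(\mu/\mu_S)$. Hence those sharing an edge with it have weight $O(\mu/\Phi)$, and those sharing an edge at $x$ have weight $O(\mu/\Psi)$.

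Let $\s^2$ be the expected number of ordered pairs of extensions of $x$, equal or not, that have a common edge at $x$. For $p\to0$, classifying pairs by their overlap gives
$$
\s^2=\Theta(\mu^2/\Psi),\qquad
\s_H^2=(1+o(1))\s^2+\Theta(\mu^2/\Phi_0)=\Theta(\mu^2/\Phi).
\eqno(2.1)
$$

\st{Theorem 2.1}{\it Let $p\to0$, $\theta\to\infty$ and $\Psi\ge L^{2v}$. Then for every $\eta>0$, whp
$$
\big|M_n-\mu-\s\sqrt{2L}\,\big|\le\eta\s\sqrt L+\omega\mu\Phi^{-1/2}.
\eqno(2.2)
$$}

For smaller $\Psi$ the answer depends on the internal structure of $H$. We describe this structure for any {\it pattern}, that is, a graph whose vertices are divided into roots and new vertices, with no edge between two roots. For a set $S$ of new vertices, $e(S)$ is the number of edges spanned by $S$ and the roots, and $\mu_S$ is as in (1.1). Suppose that $e(S)\le m|S|$ for all $S$, as is the case for $H$. We call $S$ {\it primal} if $e(S)=m|S|$ (cf. \cite{SW}); the empty set is included. The pattern is {\it balanced} if the set of all its new vertices is primal.

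The number $e(S\cup S')+e(S\cap S')-e(S)-e(S')$ counts the edges between $S\setminus S'$ and $S'\setminus S$. So unions and intersections of primal sets are primal, and for primal $S,S'$ there are no such edges.

Divide the largest primal set into {\it blocks}, putting two vertices together when they belong to the same primal sets. Let $\bar b$ be the smallest primal set containing the block $b$, and let $b^-=\bar b\setminus b$. We write $a\le b$ if $a\subseteq\bar b$. The primal sets are exactly the downward closed unions of blocks. The {\it edges of $b$} are the $m|b|$ edges spanned by $\bar b$ and the roots that have an end in $b$. In a balanced pattern every edge belongs to exactly one block.

A block $b$ of $H$ is grounded if $\bar b$ is grounded. For a primal $Z\subseteq V$, we denote by $\partial Z$ the set of minimal elements among the grounded blocks outside $Z$.

\vskip 0.2cm
For a vertex set $Y$ in any graph, we put
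$$
\delta(Y)=|Y|-\frac1m\,\#\{\hbox{edges inside }Y\}.
$$
This function is submodular. Its values are multiples of $1/q$, where $q$ is the numerator of $m$.

A {\it core} is a finite rooted graph $W$ such that $\delta(Y)\ge0$ for all $Y\subseteq W$. Let $Z$ be primal, let $\psi$ be a root-preserving embedding of $H[Z\cup\{o\}]$ into $W$, and let $b\in\partial Z$. Attaching $\bar b\setminus Z$ to $W$ along $\psi$ gives a balanced pattern with roots in $W$, whose only maximal block is $b$. Its class under isomorphisms fixing every vertex of $W$ is the {\it type} $\tau(\psi,b)$.

The {\it foot} $\ft(\tau)$ of a type is the set of vertices of $W$ adjacent to its new vertices. If $\tau$ has $|\tau|$ new vertices and $\aut(\tau)$ automorphisms fixing $W$, we set
$$
\lambda_\tau=\theta^{|\tau|}/\aut(\tau).
$$
This is asymptotically the mean number of copies of $\tau$ on a given foot.

Let $I(y)=y\ln y-y+1$ for $y\ge1$, and $I(y)=0$ for $y\le1$. Numbers $y_\tau\ge1$ indexed by the types of $W$ are {\it admissible} if
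$$
\sum_{\tau:\ \ft(\tau)\subseteq Y}\lambda_\tau I(y_\tau)\le\delta(Y)L
\qquad\hbox{for all }Y\subseteq W.
\eqno(2.3)
$$
We define
$$
F(W,y)=\sum_{Z\ {\rm primal}}\theta^{-|Z|}\sum_{\psi}\ \prod_{b\in\partial Z}y_{\tau(\psi,b)},
\qquad \CF_k=\max F(W,y),
\eqno(2.4)
$$
where the maximum is over cores with at most $k$ vertices and admissible $y$.

\st{Theorem 2.2}{\it Let $\theta\ge L^{1/A}$ and $\Psi\le L^A$ for some constant $A>0$. Then for every $\eta>0$
$$
\lim_{k\to\infty}\limsup_{n\to\infty}
P\Big(\big|M_n/\mu-\CF_k\big|>\eta(\CF_k-1)+\omega\Phi^{-1/2}\Big)=0.
\eqno(2.5)
$$}

{\it Remark.} The meaning of (2.3) is as follows. The graph $G$ has $n^{\delta(Y)+o(1)}$ copies of $W[Y]$, and a Poisson variable with mean $\lambda$ reaches $y\lambda$ with probability about $e^{-\lambda I(y)}$. So (2.3) requires every part of the core, together with its deviations, to be likely to occur somewhere in $G$. Formula (2.4) extends the optimization over the degrees of neighbors used in \cite{AGSW} for trees of height two.

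\vskip 0.2cm
Theorems 2.1 and 2.2 together cover all $p\to0$ with $\theta\ge L^c$, $c>0$. The next statement applies, in particular, to all sequences with $\theta\to\infty$ and $\theta=n^{o(1)}$. It also allows $\theta\to0$.

\st{Theorem 2.3}{\it Let $p\to0$, and let $|\ln(np^a)|\to\infty$ for every rational $a>0$. If $\alpha_n$ is a median of $M_n$, then for every $\eta>0$ whp $|M_n-\alpha_n|\le\eta\alpha_n$.}

\vskip 0.2cm
We record three facts that hold under the assumptions of Theorem 2.2. In this range $p=n^{-1/m+o(1)}$, and $\mu_S\ge n^{1/q-o(1)}$ for non-primal $S$. Therefore $\Psi=\theta^s$ for large $n$, where $s$ is the least size of a grounded primal set.

First, call the types that arise from $Z=\emptyset$ the {\it root types}. Their foot is the root. Let $\nu_\tau$ be the number of blocks of $\partial\emptyset$ that have type $\tau$. The leading contribution to $\s^2$ comes from overlaps that are isomorphisms between grounded primal sets of size $s$. These sets are of the form $\bar b$ with $b\in\partial\emptyset$, and each isomorphism contributes $(1+o(1))\mu^2\theta^{-s}$. Hence
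$$
\frac{\s^2}{\mu^2}=(1+o(1))\sum_{{\rm root\ types}\ \tau}\frac{\nu_\tau^2}{\lambda_\tau}.
\eqno(2.6)
$$

Second, the inequality $I(1+u)\le u^2/2$ and the one-vertex core give
$$
\CF_k-1\ge\sqrt{2L/\Psi}.
\eqno(2.7)
$$

Third, for any primal $Z$ the following choice on the core $W=H[Z\cup\{o\}]$ is admissible:
$$
\lambda_\tau I(y_\tau)=\frac{L}{qv}\quad\hbox{for }\tau=\tau({\rm id},b),\ b\in\partial Z,
\qquad y_\tau=1\ \hbox{ otherwise}.
\eqno(2.8)
$$
Indeed, a set $Y\subseteq W$ with $\delta(Y)=0$ is an ungrounded primal set. If it contained the foot of $\tau({\rm id},b)$, then $Y\cup(\bar b\setminus Z)$ would be an ungrounded primal set containing the grounded block $b$. So every set containing one of these feet has $\delta\ge1/q$.

\section{Asymptotic properties of the maximal extension count}

Consider two conditions on $H$. In the second one, $s$ is again the least size of a grounded primal set.

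\vskip 0.2cm\noindent
(G) For every $0<\alpha<1/m$, all minimizers of $|S|-\alpha e(S)$ among the sets with $e(S)>0$ are grounded.

\vskip 0.2cm\noindent
(B) Every non-empty primal set $Z$ satisfies
$$
\sum_{b\in\partial Z}\max\big(s-|\bar b\setminus Z|,\,0\big)\le|Z|.
$$

For $\alpha$ close to $1/m$, the minimizers in (G) are the smallest non-empty primal sets. So under (G) all of these are grounded, and $s$ is defined. The next statement solves Problem 1 of \cite{AGSW}.

\st{Theorem 3.1}{\it Relation (1.2) holds for all sequences $p\to0$ with $\Phi/L\to\infty$ if and only if $H$ satisfies (G) and (B).}

\pf Assume (G). We claim that $\Phi_0/\Psi\to\infty$. Passing to a subsequence, let $p=n^{-\alpha+o(1)}$ with $0\le\alpha\le1/m$. For $0<\alpha<1/m$ the claim follows from (G). For $\alpha=0$ we have $\Psi\le n$ and $\Phi_0\ge n^{2-o(1)}$. For $\alpha=1/m$ we have $\Psi\le\theta^s=n^{o(1)}$ and $\Phi_0\ge\min(\theta^{s+1},n^{1/q-o(1)})$. Thus $\Phi=\Psi$ and $\s_H\sim\s$ by (2.1). If $\Psi\ge L^{2v}$, then (1.2) follows from Theorem 2.1.

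Now let $\Psi\le L^{2v}$ and assume (B) as well. Fix $k$. By (2.3), every admissible $y_\tau$ is $O(\max(1,L/\lambda_\tau))$. Hence a term of (2.4) with $Z\ne\emptyset$ is at most a constant times
$$
\max_{B\subseteq\partial Z}\ (L/\Psi)^{|B|}\,
\theta^{-|Z|+\sum_{b\in B}(s-|\bar b\setminus Z|)}\le L/\Psi=o(\s\sqrt L/\mu).
$$
Here we used (B) for non-empty $B$, and $|Z|\ge s$ for empty $B$.

For the root types, (2.3) with $Y$ equal to the root gives $y_\tau\to1$ and $\sum\lambda_\tau(y_\tau-1)^2\le(2+o(1))L$. By the Cauchy-Schwarz inequality and (2.6), the term with $Z=\emptyset$ is
$$
1+(1+o(1))\sum\nu_\tau(y_\tau-1)\le1+(1+o(1))\s\sqrt{2L}/\mu.
$$
The one-vertex core attains this bound asymptotically. So $\mu(\CF_k-1)\sim\s\sqrt{2L}$ for every $k$, and Theorem 2.2 gives (1.2).

Conversely, suppose that (G) fails at $\alpha$, and take $p=n^{-\alpha}$. Then $\Phi$ is a positive power of $n$ and $\Phi_0\le\Psi$. By (2.1), $\limsup\s/\s_H<1$, and Theorem 2.1 contradicts (1.2).

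If (G) holds and (B) fails at $Z$, take $\theta^s=L\ln L$. The choice (2.8) gives $\CF_k\ge\theta^{1-o(1)}$ for $k>v$, while $\s_H\sqrt L=o(\mu)$. So (1.2) fails again. Theorem 3.1 is proved. $\Box$

\vskip 0.2cm
Trees and cliques satisfy both conditions. Condition (B) alone decides whether the Erd\H os-R\'enyi law holds at the critical scale.

\st{Theorem 3.2}{\it Suppose that $H$ has a grounded primal set and that $\theta^s/L\to\chi\in(0,\infty)$. If (B) holds, then in probability
$$
\frac{M_n}{\mu}\to\max\Big\{\prod_\tau y_\tau^{\nu_\tau}:\ y_\tau\ge1,\ \
\chi\sum_\tau\frac{I(y_\tau)}{\aut(\tau)}\le1\Big\},
\eqno(3.1)
$$
where $\tau$ runs over the root types with $|\tau|=s$. If (B) fails, then $M_n/\mu\to\infty$ in probability.}

\pf Fix $k$. An admissible $y_\tau$ is $1+o(1)$ if $|\tau|>s$, is $O(1)$ if $|\tau|=s$, and is $O(\theta^{s-|\tau|}/\ln L)$ if $|\tau|<s$. Under (B), all terms of (2.4) with $Z\ne\emptyset$ therefore vanish in the limit. The maximum of the remaining term tends to (3.1). If (B) fails, then (2.8) gives $\CF_k\ge\theta^{1-o(1)}$ for $k>v$. It remains to apply Theorem 2.2. $\Box$

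\vskip 0.2cm
Let us return to the walks considered in \cite{K}. If $np\sim\chi L$, then whp all degrees are $O(L)$, so only $O(L^{r-1})$ of the $r$-step walks from a vertex repeat a vertex. By Theorem 3.2 for the path, the maximal number of $r$-step walks from a vertex is asymptotic in probability to $y(np)^r$, where $\chi I(y)=1$. This holds for every $\chi>0$. For $\chi>1$ it also follows from Corollary 3 of \cite{AGSW}.

The last result of this section shows two mechanisms acting at the same vertex. Let $H_j$ consist of a clique on $\{o,a_1,a_2,a_3\}$ and of $j$ further vertices, each adjacent to $a_1$ and $a_2$. The cautionary examples of \cite{SW} are also built on a rooted $K_4$. Here $m=2$, $\mu\sim\theta^{3+j}$, and (B) holds only for $j\le1$.

\st{Theorem 3.3}{\it Let $H=H_j$ with $j\ge2$, let $L^{1/3}\ll\theta\ll L$, and put $d=L/\ln(L/\theta)$. Then $M_n-\mu$ is asymptotic in probability to
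$$
\max_{0\le c\le1}\Big\{2(cd)^j+\mu\sqrt{12(1-c)L/\theta^3}\Big\}.
\eqno(3.2)
$$}

\pf Fix a core and an admissible $y$. There is one root type, with $\lambda=\theta^3/6$. Every other type is a common neighbor of a pair $uw$ that forms a triangle with the root, and has $\lambda=\theta$. Denote the corresponding values of $\lambda I(y)/L$ by $c_0$ and $c_{uw}$. Let $t_{uw}\ge1$ be the number of common neighbors of this triangle in the core. Since $\theta y_{uw}=(c_{uw}+o(1))d$, we have
$$
\mu(F-1)=(1+o(1))\mu\sqrt{12c_0L/\theta^3}+d^j\Big(\sum_{uw}2t_{uw}c_{uw}^j+o(1)\Big).
$$
Condition (2.3) for a triangle with its common neighbors gives $c_0+c_{uw}\le(3-t_{uw})/2$. Hence $t_{uw}c_{uw}^{j-1}\le(1-c_0)^{j-1}$. The union of all copies of $K_4$ at the root has $\delta\le1$, so $\sum c_{uw}\le1-c_0$. The sum above is therefore at most $2(1-c_0)^j$. The core $K_4$ attains this value. Theorem 2.2 completes the proof. $\Box$

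\section{Proof of Theorem 2.1 and Theorem 2.2}

The upper bounds come from counting long sequences of disjoint copies. The lower bounds come from a change of measure, followed by a second moment argument. The main step for Theorem 2.2 is to show that almost all extensions carrying a large deviation are attached to a bounded set of vertices, which becomes the core. Lemmas 5.1--5.4, used below, are proved independently in Section 5. We may assume that $\omega\le\Phi^{1/4}$.

\subsection{Gaussian deviations and proof of Theorem 2.1}

Join an external vertex to each vertex of $G$ independently with probability $p$. Let $\bar M$ be the conditional mean, given $G$, of the number of its extensions. Let $\bar\Delta$ be the conditional mean of the number of ordered pairs of these extensions that share an edge at the external vertex. Then $\bE\bar M=\mu(1+O(1/n))$ and $\bE\bar\Delta\sim\s^2$. The overlap rule, applied to pairs and to quadruples, gives
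$$
\Var\bar M=O(\mu^2/\Phi),\qquad
\Var\bar\Delta=O\Big(\mu\cdot\frac\mu\Psi\cdot\frac\mu\Phi\cdot\frac\mu\Psi\Big)=O(\s^4/\Phi).
\eqno(4.1)
$$
Put $\mu^+=\mu(1+\omega\Phi^{-1/2})$ and note that $\Phi\le np$. For a suitable $o(1)$, the decreasing event $\CD=\{\bar M\le\mu^+,\ \bar\Delta\le(1+o(1))\s^2\}$ holds whp.

Let $X_x^{(C)}$ be the largest size of a family of extensions of $x$ in which no edge at $x$ is used more than $C$ times. We condition on $G-x$ and apply Lemma 5.3 to the edges at $x$. If $\Psi\gg L$ and $C^2L=o(\s^2)$, we obtain for every fixed $c>0$
$$
P\Big(\CD\cap\big\{X_x^{(C)}\ge\mu^++\s\sqrt{2cL}\big\}\Big)\le n^{-c+o(1)}.
\eqno(4.2)
$$
By Lemma 5.2, whp $X_x=X_x^{(C)}$ for all $x$, with $C=O(L^{v-1}\mu/\Psi)$. This value of $C$ is allowed in (4.2) when $\Psi\ge L^{2v}$. Taking $c>1$ gives the upper bound in (2.2).

\vskip 0.2cm
For the lower bound, fix $\gamma>0$, $0<c<1-\gamma$, and a set $U$ of $\lceil n^{1-\gamma}\rceil$ vertices. For $x\in U$, let $f_x$ count the extensions that meet $U$ only in $x$. Among the other extensions of $x$, the expected number $\Delta'$ of ordered pairs with a common edge is $O(n^{-\gamma}\mu^2/\Phi)$. Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability of a downward deviation $u$ by $\exp(-u^2/2\Delta')$. So whp
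$$
X_x-f_x\ge\mu-\bE f_x-\mu\Phi^{-1/2}\qquad\hbox{for all }x\in U.
\eqno(4.3)
$$

Given $G_0=G-U$, the variables $f_x$ are independent and identically distributed. Each is a multilinear polynomial $f$, with non-negative coefficients, in the indicators $\xi_1,\xi_2,\dots$ of the edges from $x$ to $G_0$. Write $\xi_i={\bf 1}\{u_i\le p\}$ with independent $u_i$ uniform on $[0,1]$, and put
$$
D_i=\bE(\partial_if\,|\,G_0,\xi_1,\dots,\xi_{i-1}),\qquad t=\sqrt{2cL}/\s,
$$
$$
w_i=\min(tD_i,1),\qquad \xi_i'={\bf 1}\{u_i\le p(1+w_i)\}.
$$
The martingale decomposition of $f$ gives
$$
p(1-p)\sum_i\bE(D_i^2|G_0)=\Var(f|G_0).
$$
The right-hand side is at most $\bar\Delta$, and its mean is asymptotic to $\s^2$. Hence whp the quantity $K$ of Lemma 5.4, computed given $G_0$, is at most $(1+o(1))t^2\s^2/2=(c+o(1))L$.

Since the coefficients of $f$ are non-negative,
$$
f(\xi')-f(\xi)\ge T:=\sum_i(\xi_i'-\xi_i)\,\partial_if(\xi).
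$$
Given $G_0$ and $\xi$, the differences $\xi_i'-\xi_i$ are independent indicators with means $(1-\xi_i)pw_i/(1-p)$.

The sum $\Sigma=\sum_ipD_i\partial_if$ has mean $\sum_ip\bE D_i^2\sim\s^2$. Expand it over pairs of extensions through the edge $i$. In each term, every edge of the pair contributes its indicator, a factor $p$, or both. The count of quadruples in (4.1) thus gives $\Var\Sigma=O(\s^4/\Phi)$. The same expansion over triples gives
$$
\bE\sum_ipD_i^2\,\partial_if+\bE\sum_ipD_i(\partial_if)^2=O(\mu^3/\Psi^2).
\eqno(4.4)
$$
Inserting the factors $1-\xi_i$ changes $\Sigma$ by $O(p\s^2)$ in mean. By (4.4), replacing $tD_i$ with $w_i$ changes $t\Sigma$ by $O(t^2\mu^3/\Psi^2)=o(\s\sqrt L)$ in mean. Also by (4.4), the conditional variance of $T$ has mean $O(t\mu^3/\Psi^2)=o(\s^2)$. Therefore whp $T=(1+o(1))t\s^2$.

Chebyshev's inequality for $f(\xi)$ now shows that whp
$$
f(\xi')\ge\bE f-(\omega/2)\mu\Phi^{-1/2}+(1-o(1))\s\sqrt{2cL}.
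$$
By Lemma 5.4, whp $G_0$ is such that $f(\xi)$ satisfies the same inequality with conditional probability at least $n^{-c-o(1)}$. Since $c<1-\gamma$, whp some $f_x$ satisfies it. We add (4.3) and take $c$ close to one. Theorem 2.1 is proved. $\Box$

\subsection{Closed sets and the cost of deviations}

From now on the assumptions of Theorem 2.2 are in force. We use Theorem 4 of \cite{SW} in the following form. If $p\to0$ and all non-empty sets of new vertices of a fixed pattern have $\mu_S\ge n^c$, $c>0$, then whp every placement of its roots has $1+O(n^{-c/3})$ times the mean number of extensions.

We apply this to $H$, taking as roots $o$ and the largest primal set. By (2.7), the resulting relative error is negligible. So we may replace $V$ by its largest primal subset. This does not change $\Phi$, $\Psi$ or $\CF_k$. Thus $H$ is balanced and $\mu=\theta^v(1+O(1/n))$.

The following closure is a version of the one introduced by Shelah and Spencer \cite{SS}. A set $Y\subseteq[n]$ is {\it closed} if, in $G$, we have $\delta(Y\cup T)\ge\delta(Y)$ whenever $|T|\le2v$. By the first moment method, whp no set of bounded size has $\delta<0$. Starting from a bounded set $Y$, add at most $2v$ vertices at a time as long as $\delta$ decreases. After at most $q|Y|$ steps we reach a closed set. The empty set is closed.

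Let $Y$ be closed. A set $T$ disjoint from $Y$ is {\it tight} if $|T|\le v$ and $\delta(Y\cup T)=\delta(Y)$. Intersections of tight sets are tight by submodularity. So a vertex $u$ of a tight set lies in a smallest tight set $\langle u\rangle$.

A {\it cell} $\beta$ over $Y$ is a class of vertices with the same set $\langle u\rangle$, which we denote by $\langle\beta\rangle$. Its edges are the edges of $G$ inside $Y\cup\langle\beta\rangle$ that have an end in $\beta$. Distinct cells have no common vertices or edges.

\st{Lemma 4.1}{\it Let $Y$ be closed, and let $\vp$ embed into $G$ a balanced pattern with at most $v$ new vertices.

\noindent a) If $T$ is tight and the roots are mapped into $Y\cup T$, then the new vertices mapped into $Y\cup T$ form a primal set.

\noindent b) If the roots are mapped into $Y$, then each block $b$ is mapped either into $Y$ or onto a cell $\beta$. In the second case $\langle\beta\rangle=\vp(\bar b)\setminus Y$, and the edges of $b$ are mapped onto the edges of $\beta$.}

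\pf Let $S$ be the set in a). Adding the image of $\vp$ to $Y\cup T$ changes $\delta$ by at most $e(S)/m-|S|\le0$. The change cannot be negative, because $Y$ is closed. So $S$ is primal, $\delta$ does not change, and all added edges are images of edges of the pattern.

In b), apply this argument to the restrictions of $\vp$ to primal sets. It shows that the image of a primal set, with $Y$ removed, is tight. By a), the preimage of $Y\cup T$ is primal for every tight $T$. Hence $\langle\vp(u)\rangle=\vp(\bar b)\setminus Y$ for $u\in b$, and b) follows. $\Box$

\vskip 0.2cm
A {\it slot} $\kappa$ is a balanced pattern with one block of at most $v$ vertices and with its foot in $[n]$, considered up to isomorphisms fixing the foot. We define $\lambda_\kappa$ as for types. Let $N_\kappa$ be the number of unlabelled copies of $\kappa$ in $G$, and let $d_\kappa=N_\kappa/\lambda_\kappa$. An embedding of $b^-\cup\{o\}$ determines a slot $\kappa$ for the block $b$, and it can be continued to $b$ in at most $\theta^{|b|}d_\kappa$ ways.

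Fix $\zeta>0$. We call $\kappa$ {\it heavy} if $d_\kappa>1+\zeta$. A block is heavy in an extension if its slot is heavy. An extension with no heavy block is {\it light}.

Each cell $\beta$ over a bounded closed set $Y$ is a copy of one slot $\kappa$. All but $O(1)$ copies of $\kappa$ are then cells with this slot. Indeed, put $T=\langle\beta\rangle\setminus\beta$. A copy meeting $Y\cup T$ in a new vertex lies inside $Y\cup T$ by Lemma 4.1a. Any other copy is a cell by Lemma 4.1b. We define
$$
\cost(Y)=\sum_\kappa\lambda_\kappa I(d_\kappa),
$$
where the sum is over the distinct heavy slots of cells over $Y$.

\st{Lemma 4.2}{\it Fix $k$ and $\zeta$. Whp the following holds uniformly for all closed $Y$ with $|Y|\le k$.

\noindent a) We have $\cost(Y)\le(\delta(Y)+o(1))L$, and $\cost(Y)=0$ if $\delta(Y)=0$.

\noindent b) Let $\Psi\gg L$ and $c\ge0$. If some $x\in Y$ has at least $\mu^++\s\sqrt{2cL}$ light extensions that meet $Y$ only in $x$, then $\cost(Y)+cL\le(\delta(Y)+o(1))L$.}

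\pf By Lemma 5.2, whp every balanced pattern with at most $v$ new vertices has at most $L^{O(1)}$ copies on any foot. We restrict attention to graphs with this property that also belong to $\CD$. Both requirements pass to subgraphs.

Fix $Y$ and the graph on it, which has $e_Y$ edges. Let $\kappa_1,\dots,\kappa_j$ be the slots that appear in $\cost(Y)$, and let $T_1,\dots,T_j$ be the corresponding tight sets $T$ introduced above. Let $k_i$ be the number of cells with slot $\kappa_i$ that avoid all these sets. Then $\sum_i(N_{\kappa_i}-k_i)=O(j)$. Writing $\lambda_i=\lambda_{\kappa_i}$, we get
$$
\sum_i\lambda_iI(k_i/\lambda_i)\ge\cost(Y)-O(j\ln L),\qquad \cost(Y)\ge c_\zeta j\theta
\eqno(4.5)
$$
with a constant $c_\zeta>0$.

Fix also $j$ and the numbers $\lambda_i$, $N_{\kappa_i}$, $k_i$. For these numbers there are $L^{O(j)}$ choices. Let $\CE$ be the set of graphs with these data, and put $l_i=\max(0,\lceil k_i-\lambda_i\rceil)$.

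For $G\in\CE$, choose for each $i$ an ordered list of $l_i$ of the $k_i$ cells. This can be done in $\prod_i(k_i)_{l_i}$ ways, where $(k)_l$ is the falling factorial. Delete the edges of the chosen cells and the edges inside $Y$, and call the result $G'$. Only $L^{O(1)}$ edges are deleted. So the probability of $G$ is asymptotic to that of $G'$, multiplied by $p$ for each deleted edge.

The sets $T_i$ still carry balanced patterns over $Y$ in $G'$. Given $G'$, there are therefore $L^{O(j)}$ possible lists of slots. The potential copies of $\kappa_i$ have total probability at most $\lambda_i$. Summing over $G'$, we obtain
$$
P(\CE)\prod_i(k_i)_{l_i}\le2p^{e_Y}L^{O(j)}\prod_i\lambda_i^{l_i}.
\eqno(4.6)
$$
By (5.1) and (4.5), $P(\CE)\le2p^{e_Y}\exp\{-\cost(Y)+O(j\ln L)\}$.

Since $\theta\ge L^{1/A}$, the second part of (4.5) allows us to sum over $j\ge1$ and over all the data. The probability that some $Y$ with $\delta(Y)=\delta$ has a positive cost of at least $c'L$ is at most
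$$
n^\delta\theta^{O(1)}\exp\{-(1-o(1))\max(c'L,c_\zeta\theta)\}.
$$
Taking $c'>\delta$, or $c'=\delta=0$, proves a).

The light extensions in b) consist of cells with non-heavy slots, so they survive in $G'$. Suppose that such an extension uses a given edge $xu$, and that $u$ is in the image of the block $b$. Then $b$ is grounded, and $\bar b$ is mapped onto $\langle u\rangle$. This leaves $O(1)$ choices on $\bar b$ and $O(\theta^{v-|\bar b|})=O(\mu/\Psi)$ choices elsewhere.

So $G'$ belongs to the event in (4.2) with $C=O(\mu/\Psi)$, and $C^2L=o(\s^2)$. The sum over $G'$ in (4.6) gains a factor $n^{-c+o(1)}$, also when $j=0$. Letting $c$ and $c'$ run over a fine finite grid proves b). $\Box$

\vskip 0.2cm
We draw two consequences. Taking $Y=\emptyset$ shows that ungrounded blocks are never heavy. Next, every $x$ lies in a closed set $Y$ with $|Y|\le1+2vq$ and $\delta(Y)\le1$. By Lemma 4.1, only $O(1)$ embeddings of $\bar b\cup\{o\}$ rooted at $x$ map $b$ into $Y$, and only $O(1)$ map $b$ onto a given cell. Put $\ell(u)=\ln(e+u)$. Since $u\ell(u)=O(I(u))$ for $u\ge1+\zeta$, Lemma 4.2a gives
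$$
\sum\ell(d_\kappa)\le C_\zeta L.
\eqno(4.7)
$$
The sum is over the embeddings of $\bar b\cup\{o\}$ rooted at $x$ in which the slot $\kappa$ of $b$ is heavy.

\subsection{Localization of the heavy blocks}

Let $B$ be a non-empty set of grounded blocks, and let $z_a\ge1$ be numbers indexed by all blocks. We call $(B,z)$ {\it $K$-feasible} if
$$
z_a\le K\theta^{|a|}\ \ (a\notin B),\qquad
\ell\big(z_b\theta^{-|b|}\big)\prod_{a\le b}z_a\le KL\ \ (b\in B).
\eqno(4.8)
$$
Its {\it value} is $\theta^{-v}\prod_az_a$. Let $\Lambda$ be the largest value of a $1$-feasible pair. For fixed $K\ge1$, replacing each $z_a$ by $\max(1,z_a/K)$ turns a $K$-feasible pair into a $1$-feasible one. So its value is $O(\Lambda)$. We denote by $B^*$ the set of maximal elements of $B$.

\st{Lemma 4.3}{\it Let $(B,z)$ be $K$-feasible, with $K$ fixed.

\noindent a) If a grounded block lies strictly below exactly one element of $B^*$, then the value is $O(\Lambda\theta^{-1}\ln L)$.

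\noindent b) If a block $a$ lies strictly below two elements of $B^*$, then the value is $O(\Lambda z_a^{-1/3})$.

\noindent Moreover, $\Lambda=O(\CF_{v+1}-1)$.}

\pf In a) and b) we construct an $O(1)$-feasible pair whose value is larger by the required factor.

a) Let $a<b$ be the two blocks. Moving $a$ upwards, we may assume that no block lies between them. Then $b$ is the only element of $B$ strictly above $a$. Remove $b$ from $B$ and include $a$. Replace $z_a$ by $z_a\max(1,z_b/\ln L)$, and $z_b$ by $\theta^{|b|}$. The value grows by a factor of at least $\theta/\ln L$.

Only the condition (4.8) for $a$ has to be checked. If $z_b>\ln L$, the new product over $a'\le a$ is at most $KL/\ln L$, and the factor $\ell$ is $O(\ln L)$. Otherwise $z_a$ is unchanged. Then either $a$ was already in $B$, or the factor $\ell$ is bounded and the product is at most $KL$.

b) Let $a<b_1,b_2$ with $b_1,b_2\in B^*$. Multiply $z_{b_1}$ and $z_{b_2}$ by $z_a^{2/3}$, and replace $z_a$ by $1$. The value grows by the factor $z_a^{1/3}$. The products in (4.8) for $b_1$ and $b_2$ decrease by the factor $z_a^{1/3}$. Their factors $\ell$ grow at most $1+\ln z_a\le3z_a^{1/3}$ times. The other conditions are preserved.

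Finally, take an optimal $1$-feasible pair. Let $Z$ be the union of the blocks strictly below at least two elements of $B^*$. This set is primal, and $z_a=O(1)$ on it by b). By a), $B^*\subseteq\partial Z$. The sets $\bar b\setminus Z$, $b\in B^*$, are disjoint.

Put $u_b=\prod_{a\subseteq\bar b\setminus Z}z_a\theta^{-|a|}$. The blocks of $b^-\setminus Z$ are ungrounded, so $u_b\le z_b\theta^{-|b|}$. Therefore
$$
\theta^{|\bar b\setminus Z|}u_b\,\ell(u_b)\le L,\qquad
\Lambda=O\Big(\theta^{-|Z|}\prod_{b\in B^*}u_b\Big).
$$
Since $I(1+u)\le u\ell(u)$, the choice (2.8) has $y_{\tau({\rm id},b)}-1\ge u_b/(qv)$. This proves the last assertion. $\Box$

\vskip 0.2cm
Given $W\subseteq[n]$, we call an extension {\it regular} if it maps the following blocks into $W$: every grounded block strictly below a heavy block, and every block strictly below two heavy blocks.

\st{Lemma 4.4}{\it For all $\zeta,\eta>0$ there is $k$ with the following property. Whp every $x$ lies in a closed set $W$ with $|W|\le k$ such that all but at most $\eta\mu\Lambda$ extensions of $x$ are regular.}

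\pf We use a pointwise form of the entropy bounds for numbers of embeddings \cite{FK,Ngo}. Let $\CC$ be a non-empty family of extensions of $x$ with the same set $B\ne\emptyset$ of heavy blocks. List the blocks in an order compatible with $\le$. For $\vp$ uniform in $\CC$, let $1/z_a(\vp)$ be the conditional probability of $\vp|_a$ given the earlier blocks. Then $\prod_az_a(\vp)=|\CC|$.

Write $d_a(\vp)$ for the value $d_\kappa$ of the slot of $a$. The conditional mean of $z_a$ is the number of possible values of $\vp|_a$. Hence
$$
\bE\big(z_a/d_a\big)\le\theta^{|a|}.
$$
For $b\in B$, we also have
$$
\bE\Big(\ell(d_b)\prod_{a\le b}z_a\Big)
=\sum_{\vp\in\CC}\ell(d_b(\vp))\prod_{a\not\le b}z_a(\vp)^{-1}\le C_\zeta L.
$$
To see this, fix $\vp|_{\bar b}$ and sum over the other blocks in reverse order. Each of these sums is at most one, and (4.7) applies.

By Markov's inequality, some $\vp$ satisfies all these bounds pointwise, up to the factor $2v$. For this $\vp$ the pair $(B,z(\vp))$ is $K$-feasible with $K=K(\zeta)$, and its value is $\theta^{-v}|\CC|$. In particular, $O(\mu\Lambda)$ extensions have heavy set $B$. If $B$ is as in Lemma 4.3a, their number is $o(\mu\Lambda)$, and we discard them.

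For any other $B$, a block $a$ that has to be mapped into $W$ lies strictly below two elements of $B^*$. So do all blocks of $\bar a$. Call a value of $\vp|_{\bar a}$ popular if at least $\vep\mu\Lambda$ extensions with heavy set $B$ take it. There are $O(1/\vep)$ popular values.

Let $\CC$ consist of the extensions with heavy set $B$ and an unpopular value, and write $|\CC|=u\mu\Lambda$. List the blocks of $\bar a$ first. Then $\prod_{a'\le a}z_{a'}(\vp)\ge u/\vep$ for every $\vp\in\CC$. Lemma 4.3b, applied to the largest factor, gives $u=O((\vep/u)^{1/3v})$. So $u$ tends to zero with $\vep$.

Take $\vep$ small, and let $W$ be a closed set of bounded size that contains $x$ and all popular images, for all $B$ and $a$. Lemma 4.4 is proved. $\Box$

\subsection{The upper bound in Theorem 2.2}

Since $\CF_k$ increases with $k$, it suffices to find one suitable $k$ along each subsequence on which $\Psi=O(L)$ or $\Psi\gg L$. Fix small $\zeta,\eta>0$. For a vertex $x$, take $W$ from Lemma 4.4, and regard $G[W]$ as a core with root $x$. We may assume that $k>v$. By Lemma 4.3, the irregular extensions number $O(\eta\mu(\CF_k-1))$, with a constant depending only on $H$.

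By Lemma 4.1, every extension meets $W$ in the image of $Z\cup\{o\}$ for a primal set $Z$. Fix $Z$ and the restriction $\psi$ to $Z\cup\{o\}$. Let $b\in\partial Z$ and $\tau=\tau(\psi,b)$. A {\it base} $\varrho$ of $\tau$ is a continuation of $\psi$ that maps $b^-\setminus Z$ outside $W$. The blocks of $b^-\setminus Z$ are ungrounded. So there are at most $R_\tau=(1+\zeta)^v\theta^{|b^-\setminus Z|}$ bases.

A base determines a slot $\kappa$ for $b$. Put $h(\varrho)=d_\kappa-1$ if $\kappa$ is heavy, and $h(\varrho)=0$ otherwise. We define
$$
y_\tau=1+R_\tau^{-1}\sum_\varrho h(\varrho).
\eqno(4.9)
$$
This number depends only on the type $\tau$.

In a regular extension, the heavy blocks outside $Z$ belong to $\partial Z$ and have disjoint sets $\bar b\setminus Z$. We embed first the ungrounded blocks, then the blocks of $\partial Z$, and then the rest. A block $b\in\partial Z$ has at most $(1+\zeta)\theta^{|b|}(1+h(\varrho_b))$ choices. Any other block $a$ has at most $(1+\zeta)\theta^{|a|}$ choices.

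Expand the product $\prod_b(1+h(\varrho_b))$. Its non-zero terms involve bases on disjoint sets of vertices of $H$, and we may sum over these bases separately. Thus the number of regular extensions with given $Z$ and $\psi$ is at most
$$
(1+\zeta)^{v+v^2}\theta^{v-|Z|}\prod_{b\in\partial Z}y_{\tau(\psi,b)}.
\eqno(4.10)
$$

Let us check (2.3). Suppose that a base of $\tau$ gives a heavy slot $\kappa$. By Lemma 4.1, all but $O(1)$ copies $\beta$ of $\kappa$ are cells over $W$, and the base together with $\beta$ identifies $\tau$ with the pattern that $G$ induces on $\langle\beta\rangle$ over $W$. Hence $\kappa$ determines $\tau$ and the image of the base. Each base giving $\kappa$ extends to $\aut(\kappa)$ of the $\aut(\tau)$ isomorphisms onto this pattern. So at most $\aut(\tau)/\aut(\kappa)$ bases give $\kappa$. By convexity of $I$,
$$
\lambda_\tau I(y_\tau)\le\frac{\theta^{|b|}}{\aut(\tau)}\sum_\varrho I(1+h(\varrho))
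\le\sum_\kappa\lambda_\kappa I(d_\kappa),
\eqno(4.11)
$$
where $\kappa$ runs over the heavy slots that arise from $\tau$.

For $Y\subseteq W$, let $Y'$ minimize $\delta$ among the sets with $Y\subseteq Y'\subseteq W$. This set is closed, because for $|T|\le2v$
$$
\delta(Y'\cup T)\ge\delta(Y'\cup(T\cap W))+\delta(W\cup T)-\delta(W)\ge\delta(Y').
$$
If $\ft(\tau)\subseteq Y$, the slots in (4.11) are slots of cells over $Y'$. So the left-hand side of (2.3) is at most $\cost(Y')$. By Lemma 4.2a, this is at most $(1+o(1))\delta(Y)L$.

Multiplying all $y_\tau-1$ by a suitable factor $1-o(1)$ therefore makes $y$ admissible. This changes $F-1$ by a factor $1-o(1)$. If $\Psi=O(L)$, then $\CF_k=O(\CF_k-1)$ by (2.7), uniformly in $k$. In this case summing (4.10) completes the proof.

\vskip 0.2cm
If $\Psi\gg L$, the term with $Z=\emptyset$ needs more care. Since $h=O(I(1+h))$ for $h\ge\zeta$, relations (4.9) and (4.11) give $y_\tau=1+O(L/\Psi)$ for the root types. When some $h(\varrho_b)$ is non-zero, the product $\prod_b(1+h(\varrho_b))$ is at most $1+1/\zeta$ times its excess over $1$. So the regular extensions with $Z=\emptyset$ that are not light number $O(\mu L/\Psi)=o(\s\sqrt L)$.

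Let $c_0\ge0$ be the least number such that the light extensions with $Z=\emptyset$ number at most $\mu^++\s\sqrt{2c_0L}$. By Lemma 4.2b, for every $Y\subseteq W$ containing $x$
$$
\sum_{\ft(\tau)\subseteq Y}\lambda_\tau I(y_\tau)+c_0L\le(\delta(Y)+o(1))L.
$$
If one of these sets has $\delta(Y)=0$, then $c_0=o(1)$. In that case we replace $c_0$ by zero, at the price of an error $o(\s\sqrt L)$.

Now redefine $y$ on the root types by
$$
y_\tau=1+\sqrt{2c_0L}\ \frac{\mu\nu_\tau}{\s\lambda_\tau}.
$$
By (2.6), these types contribute at most $(1+o(1))c_0L$ to (2.3). The term of (2.4) with $Z=\emptyset$ becomes at least $1+(1-o(1))\s\sqrt{2c_0L}/\mu$. The other terms decrease at most by a factor $1-o(1)$. We make $y$ admissible as before and use (4.10) for $Z\ne\emptyset$. This gives, uniformly in $x$,
$$
X_x\le\mu^++\big(1+O(\zeta)+O(\eta)+o(1)\big)\,\mu(\CF_k-1).
$$
The upper bound is proved.

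\subsection{The lower bound in Theorem 2.2}

Fix $k$ and $\eta>0$. Along a subsequence, the maximum $\CF_k$ is attained on the same core $W$. Multiply all the optimal $y_\tau-1$ by $1-\eta$. Then $F-1\ge(1-\eta)^v(\CF_k-1)$, all $y_\tau$ are $O(L)$, and
$$
c(Y):=\frac1L\sum_{\ft(\tau)\subseteq Y}\lambda_\tau I(y_\tau)\le(1-\eta)\delta(Y).
\eqno(4.12)
$$

By submodularity, $W$ has a largest subset $W_0$ with $\delta(W_0)=0$. Suppose that it contains the root. Adding the image of any $\psi$ to $W_0$ does not increase $\delta$, so all these images lie in $W_0$. Then all $y_\tau$ equal $1$ and $\CF_k=1+O(1/\Phi)$. In this case Chebyshev's inequality for a single $X_x$ suffices.

So assume that the root lies in $W_1=W\setminus W_0$. We call a type {\it live} if its foot meets $W_1$. The other types have $y_\tau=1$. Every $\psi$ maps the ungrounded blocks of $Z$ into $W_0$. Hence only the maximal block of a type can be adjacent to $W_1$.

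The number of embeddings of $W[W_0]$ into $G$ has relative variance $O(1/\theta)$. Therefore adding a uniformly placed copy of $W[W_0]$ changes the law of $G$ by $o(1)$ in total variation. By symmetry, we may assume that this copy is present on fixed vertices, again denoted by $W_0$.

Put $\gamma=\eta/(2qk)$. Outside $W_0$, choose disjoint sets $U_w$, $w\in W_1$, of size $\lceil n^{1-\gamma}\rceil$. Let $\Omega$ be the set of the remaining vertices, and let $G_0=G[\Omega\cup W_0]$. A {\it placement} $\pi$ fixes $W_0$ and sends each $w\in W_1$ into $U_w$. Its {\it links} are the pairs joining $\pi(W_1)$ to $\Omega$. All copies and continuations below have their new vertices in $\Omega$.

Let $\lambda'_\tau$ be the conditional mean, given $G_0$, of the number of copies of $\tau$ at a placement. It does not depend on the placement. By the overlap rule and Chebyshev's inequality, whp $\lambda'_\tau\sim\lambda_\tau$.

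For any two placements, equal or not, the copies of live types at them satisfy
$$
\bE\,\#\{\hbox{pairs of distinct copies with a common link}\}\le n^{-1/q+o(1)}.
\eqno(4.13)
$$
Indeed, two such copies share a vertex of their maximal blocks. If their sets of new vertices differ, then the common new vertices form a non-primal set $S$ in one of them, and $\mu_S\ge n^{1/q-o(1)}$. If these sets coincide, the union has an extra edge, which gives a factor $p$.

Let $\CA_\pi$ be the event, determined by $G_0$ and the links of $\pi$, that the following two conditions hold.

\vskip 0.1cm\noindent
(i) Every live $\tau$ has at least $k_\tau=y_\tau\lambda'_\tau-L^{1/4}(y_\tau\lambda'_\tau)^{1/2}$ copies at $\pi$, no two of which share a link.

\vskip 0.1cm\noindent
(ii) Every embedding $\pi\circ\psi$ has at least $(1-\vep_Z)\theta^{v-|Z|}\prod_{b\in\partial Z}y_{\tau(\psi,b)}$ continuations to $V$ in which all edges not inside $Z\cup\{o\}$ are present. Here $\vep_\emptyset=\omega\Phi^{-1/2}$, and $\vep_Z=\theta^{-1/4}$ for $Z\ne\emptyset$.

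\st{Lemma 4.5}{\it Whp $G_0$ is such that
$$
P(\CA_\pi|G_0)\ge n^{-c(W)-o(1)},\qquad
P(\CA_\pi\cap\CA_{\pi'}|G_0)\le n^{-2c(W)+c(Y)+o(1)},
$$
where $Y$ is the set on which $\pi$ and $\pi'$ agree.}

\pf Order the links of $\pi$, and let a link $e$ be present when $u_e\le p$, with independent uniform $u_e$. We say that $e$ {\it completes} a live type $\tau$ if $e$ is the last link of a potential copy of $\tau$ whose other edges are present. Form $G'$ by adding to $G$ every link $e$ that completes some $\tau$ with $u_e\le py_\tau$.

Whether $e$ completes $\tau$ is determined by $G_0$ and the earlier links. Given $G_0$, the mean number of links that complete $\tau$ is at most $\lambda'_\tau/p$. So the quantity $K$ of Lemma 5.4 is whp at most
$$
\sum_\tau\lambda'_\tau\big(I(y_\tau)+2py_\tau^2\big)=(c(W)+o(1))L.
$$

We show that $G'$ satisfies $\CA_\pi$ whp. Consider the potential continuations of $\pi\circ\psi$ with the following properties. For each $b\in\partial Z$ of a live type $\tau$, the last link $e$ of $b$ has $u_e\le py_\tau$. All the other required edges are in $G$. Every such continuation is present in $G'$. Their number has mean
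$$
(1+O(n^{-\gamma}))\,\theta^{v-|Z|}\prod_{b\in\partial Z}y_{\tau(\psi,b)}.
$$
The conditions on different edges are independent, and each has probability at least $p$. So the overlap rule bounds the relative variance by $O(1/\theta)$, and by $O(1/\Phi)$ when $Z=\emptyset$. This gives (ii).

Count the copies of a live $\tau$ in the same way. Given $G_0$, their mean number is $y_\tau\lambda'_\tau$. By (4.13), whp their conditional variance is at most $y_\tau\lambda'_\tau+1$, and whp no two of them share a link. This gives (i). Lemma 5.4 now yields the first bound.

For the second bound, consider the live types at $\pi$, together with the live types at $\pi'$ whose feet are not contained in $Y$. No copy belongs to two of these types. Whp the conditional mean of the number in (4.13) is at most $n^{-1/2q}$. Take a maximal family of pairs counted in (4.13) such that different pairs have no common link. Except with conditional probability $n^{-3k}$, this family has fewer than $6qk$ members.

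On $\CA_\pi\cap\CA_{\pi'}$, each link lies in $O(1)$ of the copies provided by (i). We remove the $O(1)$ such copies that share a link with the maximal family. The remaining copies have pairwise disjoint sets of links. By Lemma 5.1, the conditional probability of having such copies is at most
$$
\exp\Big\{-\sum_\tau\lambda'_\tau I\big((k_\tau-O(1))/\lambda'_\tau\big)\Big\},
$$
where the sum is over the types just listed. By convexity, each summand is at least
$$
\lambda'_\tau I(y_\tau)-O\big(L^{1/4}(y_\tau\lambda'_\tau)^{1/2}\ln y_\tau\big).
$$
Since $y\ln^2y=O(I(y)\ln(ey))$ for $y\ge1$, the error is $o(L)$. Lemma 4.5 is proved. $\Box$

\vskip 0.2cm
Let $N$ count the placements that embed $W$ into $G$ and satisfy $\CA_\pi$. The edges of $\pi(W)$ not inside $W_0$ are independent of $G_0$ and of all links. Given $G_0$, placements that agree only on $W_0$ give independent terms of $N$.

Consider the pairs that agree exactly on a set $Y\supsetneq W_0$. Such a set has $\delta(Y)\ge1/q$. By Lemma 4.5 and (4.12), these pairs contribute to $\Var(N|G_0)/\bE(N|G_0)^2$ at most
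$$
n^{-\delta(Y)+\gamma k+c(Y)+o(1)}\le n^{-\eta/2q+o(1)}.
$$
Hence whp $N>0$. Let $x$ be the image of the root under such a placement. The extensions of $x$ given by (ii) are distinct for distinct $(Z,\psi)$. Therefore
$$
X_x/\mu\ge1-\omega\Phi^{-1/2}+(1-o(1))(1-\eta)^v(\CF_k-1).
$$
Theorem 2.2 is proved. $\Box$

\section{Auxiliary facts and discussion}

\subsection{Sequences of disjoint sets}

The next three lemmas develop the classical method of counting disjoint copies \cite{Sp,JLR}. Subfamilies with bounded overlaps were used for upper tails by Janson and Ruci\'nski \cite{JR} and by Warnke \cite{W}. In Lemma 5.3 we need the exact Gaussian constant.

Let each element of a finite set be present independently with probability $p$. We consider families of non-empty subsets, with repetitions allowed. A member is present if all its elements are. The {\it mean} of a family is the expected number of its present members. If the mean is $M$, then the expected number of ordered sequences of $l$ disjoint present members is at most $M^l$.

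For an integer $k\ge0$, a real $\lambda>0$ and $l=\max(0,\lceil k-\lambda\rceil)$, comparison of $\sum_{i<l}\ln((k-i)/\lambda)$ with an integral gives
$$
(k)_l\ge\lambda^l\exp\{\lambda I(k/\lambda)\}.
\eqno(5.1)
$$

\st{Lemma 5.1}{\it Consider families with means $\lambda_1,\dots,\lambda_j$. The probability that one can choose $k_i$ present members of the $i$-th family for every $i$, all pairwise disjoint, is at most $\exp\{-\sum_i\lambda_iI(k_i/\lambda_i)\}$.}

\pf Count the ordered choices of $l_i$ present members of each family, all disjoint. Apply Markov's inequality and (5.1). $\Box$

\st{Lemma 5.2}{\it Fix a pattern, and let $T$ be the set of its new vertices. Whp every placement of its roots has $O(L^{|T|}\max_{S\subseteq T}\mu_T/\mu_S)$ extensions.}

\pf We use induction on $|T|$, the case $T=\emptyset$ being trivial. Treating one new vertex as a root, we see that whp each extension shares a new vertex with at most
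$$
C=O\Big(L^{|T|-1}\max_{S}\mu_T/\mu_S\Big)
$$
extensions of the same placement. Suppose that there are more than $e\mu_T+lC$ extensions. Then there are at least $(e\mu_T)^l$ ordered sequences of $l$ extensions with disjoint sets of new vertices. This has probability at most $e^{-l}$. Take for $l$ a large multiple of $L$, and sum over the placements. $\Box$

\st{Lemma 5.3}{\it Consider a family of sets of size at most a fixed number $h$, with mean at most $M$. Suppose that the expected number of ordered pairs of intersecting present members, equal or not, is at most $\Delta$. For $C\ge1$, let $X^{(C)}$ be the largest size of a present subfamily that covers no element more than $C$ times. If $C^2L=o(\Delta)$ and $\Delta L=o(M^2)$, then for every fixed $c>0$
$$
P\big(X^{(C)}\ge M+\sqrt{2c\Delta L}\big)\le n^{-c+o(1)}.
$$}

\pf A member of such a subfamily meets at most $hC$ members. Choosing disjoint members greedily, we get
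$$
P(X^{(C)}\ge z)\le\big(M/(z-lhC)\big)^l\qquad\hbox{for }z>lhC.
\eqno(5.2)
$$
Apply (5.2) to the family of unions of intersecting pairs, with $2h$, $2hC^2$ and $\Delta$ in place of $h$, $C$ and $M$. Take $z=(1+2\vep)\Delta$ and $l=\lfloor\vep\Delta/(4h^2C^2)\rfloor\gg L$, and let $\vep$ tend to zero slowly. It follows that, except with probability smaller than any power of $1/n$, each subfamily under consideration has at most $(1+o(1))\Delta$ ordered intersecting pairs.

Now put $t=\sqrt{2c\Delta L}$, $z=\lceil M+t\rceil$ and $l=\lceil tM/\Delta\rceil$. Then $t=o(M)$, $l\to\infty$ and $lC=o(M)$. In a subfamily of size $z$, choose $l$ members successively, each uniformly among those disjoint from the previous ones.

At step $i$ there are $z_i=(1-o(1))z$ choices. So any given member is chosen at this step with probability at most $(1+o(1))/z$. The chosen member therefore meets, on average, at most $(1+o(1))\Delta/z$ members. The logarithm of the number of possible sequences is at least the entropy of our random sequence, which is
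$$
\sum_{i=1}^l\bE\ln z_i\ge l\ln z-(1+o(1))\frac{l^2\Delta}{2M^2}.
$$
By Markov's inequality, the probability of having so many sequences is at most
$$
\exp\Big\{-(1+o(1))\frac{lt}{M}+(1+o(1))\frac{l^2\Delta}{2M^2}\Big\}=n^{-c+o(1)}.
$$
Lemma 5.3 is proved. $\Box$

\subsection{Change of measure}

The following entropy bound is standard.

\st{Lemma 5.4}{\it Let $\xi$ be a vector of independent Bernoulli variables with mean $p\le1/2$. Let $\xi'$ be a $0$-$1$ vector of the same length, adapted to some filtration. Suppose that $\xi'_i=1$ with conditional probability $p(1+w_i)$ given the past, where $w_i\ge0$. Put
$$
K=\bE\sum_i\big(pI(1+w_i)+2p^2w_i^2\big).
$$
Then for every set $\CA$
$$
P(\xi\in\CA)\ge\exp\{-(K+\ln2)/P(\xi'\in\CA)\}.
$$}

\pf The relative entropy of the Bernoulli law with mean $p(1+w)$ with respect to the one with mean $p$ is at most $pI(1+w)+2p^2w^2$. By the chain rule and convexity, the relative entropy of $\xi'$ with respect to $\xi$ is at most $K$. It can only decrease when we pass to the indicator of $\CA$. After this step it is at least $-P(\xi'\in\CA)\ln P(\xi\in\CA)-\ln2$. $\Box$

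\subsection{Proof of Theorem 2.3}

We use Friedgut's theorem \cite[Theorem 1.1]{F}. For all $c,\vep>0$ there is $k$ with the following property. Let $\CA$ be an increasing graph property, invariant under relabelling, such that $p\,dP_p(\CA)/dp\le c$. Then $\CA$ differs, by an event of probability at most $\vep$, from the property of containing a member of some list of graphs with at most $k$ edges each.

Fix $0<\eta<1/2$. We claim that along any subsequence, and for any numbers $t_n$,
$$
\liminf P_p(M_n\ge t_n)>0\quad\hbox{implies}\quad P_p\big(M_n\ge(1-\eta)t_n\big)\to1.
\eqno(5.3)
$$
Let $\CA=\{M_n\ge(1-\eta)t_n\}$ and $\gamma=\eta/(2e(V))$. Delete every edge of $G$ independently with probability $\gamma$. A vertex with $M_n$ extensions loses on average at most a fraction $\eta/2$ of them. So with probability at least $1/2$ it loses at most a fraction $\eta$. Thus $P_{(1-\gamma)p}(\CA)$ is bounded away from zero.

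Suppose that $P_p(\CA)$ stays away from one along a subsequence. By the mean value theorem, there is $p'\in[(1-\gamma)p,p]$ at which Friedgut's condition holds with $c=1/\gamma$. At this point $P_{p'}(\CA)$ is bounded away from zero and one. Hence some graph with a bounded number of edges is contained in $G(n,p')$ with probability bounded away from zero and one.

Every fixed graph has an appearance threshold $n^{-1/a}$ with rational $a$ \cite[Theorem 3.4]{JLR}. This contradicts the assumption on $p$ and proves (5.3).

Taking $t_n=\alpha_n$ shows that whp $M_n\ge(1-\eta)\alpha_n$. Next, let $t_n$ be the least integer greater than $(1+2\eta)\alpha_n$. Then $(1-\eta)t_n>\alpha_n$. Since $\alpha_n$ is a median, (5.3) forces $P(M_n\ge t_n)\to0$. Theorem 2.3 is proved. $\Box$

\subsection{Discussion}

The restriction on $p$ in Theorem 2.3 cannot simply be dropped. For the rooted triangle and $p=1/n$, the variable $M_n$ takes each of the values $0$ and $2$ with positive limiting probability.

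We have not identified the median when $\theta=(\ln n)^{o(1)}$. Some lower bound on $\theta$ is needed in Theorem 2.2. Lemma 4.3a gains the factor $\theta/\ln\ln n$, and for the path with two edges a different mechanism takes over when $np\ll\ln\ln n$ \cite[Theorem 5]{AGSW}. The exact constants for several roots and for the minimal extension count are also not treated here.

\end{document}
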